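# Counting the Local Minima of Deep ReLU Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the mean number of local minima of deep ReLU objectives, both for random data and for random weights. For a smooth loss and a large sample, a non-degenerate minimum of the risk produces one local minimum of the training loss, and a saddle produces none. For ReLU networks both statements can fail however large the sample size $N$ is, and we find the law that replaces them at any depth. The Hessian of the risk splits as $H=H_0+H_+-H_-$ into contributions of the smooth pieces, the convex kinks and the concave kinks. When $H_0$ is positive semidefinite, the expected number of strict local minima near a critical point converges to $\det(H_0+H_+)/|\det H|$. This number is exponential in the number of parameters already for a correctly specified network with Gaussian data, yet all these minima lie within $O_P(1/N)$ of each other. For networks with Gaussian weights, minimized over their input, we obtain an exact formula at every finite width and depth.

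## 1 Introduction

### 1.1 ReLU networks and their training loss

Consider a feed-forward network with input dimension $n_0$ and hidden layers of widths $n_1,\dots,n_L$,
$$
f(x)=W_{L+1}h_L+b_{L+1}\in\mathbb R,\qquad h_l=\mathrm{ReLU}(W_lh_{l-1}+b_l),\qquad h_0=x. \tag{1}
$$
Let $\theta\in\mathbb R^d$ collect any subset of the weights and biases, from any layers, and freeze the others. Given independent copies $z_i=(x_i,y_i)$ of a random vector $Z$, the *training loss* and the *risk* are
$$
\mathcal L_N(\theta)=\sum_{i=1}^N\ell(\theta,z_i),\qquad R(\theta)=\mathbb E\,\ell(\theta,Z).
$$
Here $\ell(\theta,z)$ is either the squared loss $\frac12(f_\theta(x)-y)^2$ or the L1 loss $|f_\theta(x)-y|$.

### 1.2 Local minima in deep ReLU programming

Hinz and van de Geer [1] call the minimization of a function of the form (1) a *deep ReLU program*. They characterize the vertices that are local minima and give a simplex algorithm that stops exactly at one. They apply it to networks with random weights and to the L1 training loss of the first layer, which is itself a ReLU network in $\theta$. They propose to study the vertex structure around local minima, and they ask whether the algorithm may be trapped prematurely in a poor one. Experiments in [2] suggest that each minimum has a regular outer neighbourhood and an irregular inner one.

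This leads to three questions.

- How many local minima can an exact descent method stop at?
- Do the superfluous ones disappear as the sample grows, as they do for smooth losses [3]?
- How far apart are they?

### 1.3 Main results

Each sample contributes kinks to $\mathcal L_N$, some convex and some concave. Averaging over the data turns them into curvature. The Hessian of the risk is therefore $H=H_0+H_+-H_-$, where $H_0$ is the mean Hessian of the smooth pieces and $H_\pm\succeq0$ come from the two kinds of kinks.

Theorem 5 gives the limiting mean number of strict local minima of $\mathcal L_N$ near a non-degenerate critical point of $R$, under regularity conditions stated in Section 2. If $H_0\succeq0$, the limit is
$$
\frac{\det(H_0+H_+)}{|\det(H_0+H_+-H_-)|}. \tag{2}
$$
The condition $H_0\succeq0$ holds whenever a single layer is trained, and also when all layers of a correctly specified network are trained. The theorem has three consequences.

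- Fit one ReLU neuron by least squares to standard Gaussian inputs in $\mathbb R^d$, with labels from a unit-norm neuron plus Gaussian noise of standard deviation $\sigma$. The mean number of strict local minima near the truth tends to $(1+\sigma/\pi)^{d-1}$.
- A saddle of the risk can carry true local minima of the training loss, with a probability that does not vanish as $N\to\infty$.
- The local minima near one critical point form a cluster of diameter $O_P(1/N)$, far below the statistical error $N^{-1/2}$.

Theorem 9 treats the other application in [1]. It gives the exact mean number of strict local minima of a Gaussian network of any architecture. For wide layers this number is proportional to $(\sqrt{n_1}+\dots+\sqrt{n_L})^{n_0}$.

### 1.4 Notation and structure

We write $a^\pm=\max(\pm a,0)$, $B_r(\theta)$ for the open Euclidean ball and $\mathcal H^k$ for Hausdorff measure. The $k$-dimensional volume of the parallelepiped spanned by $v_1,\dots,v_k$ is $\mathrm{vol}(v_1,\dots,v_k)$. Empty volumes and determinants equal one, and an empty matrix counts as positive definite. Positive constants $c,C$ may change from line to line and never depend on $N$.

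Section 2 analyzes the kinks. Section 3 counts the minima of the training loss and Section 4 those of random weight networks. Section 5 discusses earlier work and Section 6 summarizes. Longer proofs are in Appendix A.

## 2 Mathematical Analysis

### 2.1 Subjective quantities and regularity

Let $A_j(\theta,z)$ be the argument of hidden neuron $j$. For the L1 loss we regard the residual $f_\theta(x)-y$ as the argument of one more neuron, using $|r|=2\,\mathrm{ReLU}(r)-r$.

Following [1], we fix an activation pattern $s$ and replace each ReLU by multiplication with $s_j\in\{0,1\}$. This gives the *subjective* arguments $\tilde A_{s,j}(\theta,z)$ and the subjective loss $\tilde\ell_s(\theta,z)$. All are polynomials, and $\tilde A_{s,j}$ is affine in $z$. By induction over the layers, every $(\theta,z)$ has a pattern with $(2s_j-1)\tilde A_{s,j}\ge0$ for all $j$. For any such pattern, $A_j=\tilde A_{s,j}$ and $\ell=\tilde\ell_s$ at that point.

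Fix a parameter $\theta^*$. Throughout Sections 2 and 3 we assume:

- **(D)** $Z$ has a continuous density $\rho$ on $\mathbb R^{n_0+1}$ with $\rho(z)\le Ce^{-c|z|}$.
- **(R)** For each $s$, none of the functions $\tilde A_{s,j}(\theta^*,\cdot)$ vanishes identically, and no two of them vanish on a common hyperplane.

Given the weights, (R) holds for almost all biases. Indeed, if the biases are chosen neuron by neuron in layer order, each has only finitely many forbidden values.

### 2.2 Kinks and the Hessian of the risk

Let $\Gamma$ be the set of $z$ at which exactly one argument $A_j(\theta^*,z)$ vanishes. Switching $s_j$ from $0$ to $1$ changes $\tilde\ell_s$ by a polynomial multiple of $\tilde A_{s,j}$. Hence, for $z\in\Gamma$, in a neighbourhood of $(\theta^*,z)$,
$$
\ell=\tilde\ell_s+m\cdot\mathrm{ReLU}(\tilde A_{s,j}) \tag{3}
$$
with a polynomial $m$ and a pattern having $s_j=0$.

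We call $\mu(z)=m(\theta^*,z)$ the *size* of the kink and $v(z)=\nabla_\theta A_j(\theta^*,z)$ its *normal vector*. The kink is convex if $\mu>0$ and concave if $\mu<0$. The *kink measure* on $\Gamma$ is
$$
\kappa(dz)=\frac{\rho(z)}{|\nabla_zA_j(\theta^*,z)|}\,\mathcal H^{n_0}(dz).
$$
It is finite and has moments of all orders. Define
$$
H_0=\mathbb E\,\nabla_\theta^2\ell(\theta^*,Z),\qquad H_\pm=\int\mu^\pm\,vv^\top d\kappa,\qquad H=H_0+H_+-H_- .
$$

Choose a small ball $U_0$ around $\theta^*$ and a function $w(z)=C_0(1+|z|)\ge1$ that bounds all $|\nabla_\theta\tilde A_{s,j}|$ on $U_0$. Let $\alpha(\theta,z)$ be the argument $A_j(\theta,z)$ of smallest modulus. We call $z$ *$\varepsilon$-near* at $\theta$ if $|\alpha(\theta,z)|\le\varepsilon w(z)$. If $z$ is not $\varepsilon$-near, then $\ell(\cdot,z)$ is a single polynomial on $\overline{B_\varepsilon(\theta)}\cap U_0$.

**Lemma 1.** *If $U_0$ is small enough, the following hold.*

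1. *For every $k$, $\mathbb E[w(Z)^k;\ Z\text{ is }\varepsilon\text{-near at }\theta]\le C_k\varepsilon$ for all $\theta\in U_0$ and $\varepsilon>0$.*
2. *As $\theta\to\theta^*$ and $\varepsilon\to0$, the law of $(Z,\alpha(\theta,Z)/\varepsilon)$, restricted to $\{(z,t):|t|\le w(z)\}$ and divided by $\varepsilon$, converges weakly to $\kappa(dz)\,dt$ on that set.*

In particular, a ball of radius $1/N$ meets the kinks of only $O_P(1)$ samples. The lemma also identifies $H$ as the Hessian of the risk.

**Proposition 2.** *On $U_0$ we have $\nabla R(\theta)=\mathbb E\nabla_\theta\ell(\theta,Z)$, and*
$$
\nabla R(\theta')-\nabla R(\theta)=H(\theta'-\theta)+o(|\theta'-\theta|)\qquad\text{as }\theta,\theta'\to\theta^*.
$$

### 2.3 Local behaviour

At the scale $1/N$ the training loss will look like
$$
\Phi_g(u)=\langle g,u\rangle+\tfrac12u^\top H_0u+\sum_{i=1}^{\nu}\mu_i\,\mathrm{ReLU}(a_i(u)),\qquad a_i(u)=t_i+\langle v_i,u\rangle, \tag{4}
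$$
with a slope $g$ that is spread uniformly. For linearly independent $v_1,\dots,v_k$, let $H_0|_{v^\perp}$ be the restriction of the quadratic form $H_0$ to their orthogonal complement. Put
$$
D(v_1,\dots,v_k)=\mathrm{vol}(v_1,\dots,v_k)^2\det(H_0|_{v^\perp}),
$$
and $D=0$ for dependent vectors. Let $D^+=D$ if the restriction is positive definite, and $D^+=0$ otherwise.

**Lemma 3.** *Let $B$ be an open ball. Suppose that any of the $a_i$ with a common zero have linearly independent normals, and that no $d$ of them have a common zero on $\partial B$. Let $X_k(g)$ be the number of strict local minima of $\Phi_g$ in $B$ at which exactly $k$ of the $a_i$ vanish.*

1. *For almost every $g$, all local minima of $\Phi_g$ in $B$ are strict. This property and all the numbers $X_k(g)$ persist when the quadratic part, the $\mu_i$ and the $a_i$ are replaced by polynomials of bounded degree with sufficiently close coefficients.*
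2. *Summing over the sets $J$ with independent normals $v_J$,*
$$
\int X_k(g)\,dg=\sum_{|J|=k}\frac{D^+(v_J)}{\mathrm{vol}(v_J)}\ \mathcal H^{d-k}\big(B\cap\{a_J=0\}\big)\prod_{i\in J}\mu_i^+ .
$$

Concave kinks do not contribute to this integral. Averaging it over the positions of the kinks will produce the numbers
$$
\gamma_k=\frac1{k!}\int D^+\big(v(z_1),\dots,v(z_k)\big)\prod_{i=1}^k\mu^+(z_i)\,\kappa(dz_i),\qquad k=0,\dots,d.
$$

**Lemma 4.** *If $H_0\succeq0$, then $\sum_k\gamma_kt^k=\det(H_0+tH_+)$.*

*Proof.* In this case $D^+=D$. The polynomial $\det(H_0+\sum_{i\le k}\tau_iv_iv_i^\top)$ is affine in each $\tau_i$. Its coefficient of $\tau_1\cdots\tau_k$ is $D(v_1,\dots,v_k)$, as one sees in an orthonormal basis adapted to the span of the $v_i$.

Write $\det(H_0+X)=\sum_kQ_k(X,\dots,X)$ with symmetric $k$-linear forms $Q_k$. Then $k!\,Q_k(v_1v_1^\top,\dots,v_kv_k^\top)=D(v_1,\dots,v_k)$. Now insert $X=t\int\mu^+vv^\top d\kappa$. ∎

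## 3 Local Minima of the Training Loss

### 3.1 The counting formula

We need one more assumption.

- **(N)** The gradient is non-lattice: $|\mathbb E\exp(\mathrm i\langle\xi,\nabla_\theta\ell(\theta^*,Z)\rangle)|<1$ for all $\xi\ne0$.

For the squared loss the gradient is $(f-y)\nabla_\theta f$. Since $y$ has a conditional density, (N) then says precisely that
$$
F=\mathbb E\big[\nabla_\theta f_{\theta^*}(x)\nabla_\theta f_{\theta^*}(x)^\top\big]
$$
is invertible. When all layers are trained, one first removes the rescaling symmetry by freezing one non-zero outgoing weight per hidden neuron.

For the L1 loss, (N) also excludes arithmetic effects that can occur when biases are trained. Some such condition is needed, since the L1 loss of a constant fitted to an even number of distinct labels has no strict minimum.

**Theorem 5.** *Assume (D), (R), (N), $\nabla R(\theta^*)=0$ and $\det H\ne0$. Let $U$ be a sufficiently small fixed ball around $\theta^*$, and let $\mathcal M_N$ be the set of strict local minima of $\mathcal L_N$ in $U$. Let $\mathcal M_{N,k}$ consist of those at which exactly $k$ of the arguments $A_j(\cdot,z_i)$ vanish.*

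1. *As $N\to\infty$,*
$$
\mathbb E|\mathcal M_{N,k}|\to\frac{\gamma_k}{|\det H|}\quad(0\le k\le d),\qquad \mathbb E|\mathcal M_N|\to\frac{\gamma_0+\dots+\gamma_d}{|\det H|}.
$$
*If $H_0\succeq0$, the last limit equals $\det(H_0+H_+)/|\det H|$.*

2. *For every $b\ge0$,*
$$
\limsup_{N\to\infty}\ \mathbb E\sum_{\vartheta,\vartheta'\in\mathcal M_N}\Big(1+\sqrt N|\vartheta-\theta^*|+N|\vartheta-\vartheta'|\Big)^b<\infty .
$$

3. *With probability tending to one, all local minima in $U$ are strict. The number $|\mathcal M_N|$ converges in distribution, and its limit has the mean given in part 1.*

At a minimum of the risk with $H_0\succeq0$, the limiting mean is $\det(\mathrm{Id}+H^{-1}H_-)$. It equals one if and only if $H_-=0$. Part 2 shows that the additional minima are statistically harmless: an exact descent method that stops in $U$ stops within $O_P(1/N)$ of the best point of $U$.

At a saddle with $H_0\succeq0$ and $H_0+H_+\succ0$, the limiting mean is still positive. By part 3, true local minima then exist with a probability bounded away from zero.

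### 3.2 Examples

#### 3.2.1 Layer-wise training

If only one layer is trained, $f_\theta$ is piece-wise affine in $\theta$. Hence $H_0=F$ for the squared loss and $H_0=0$ for the L1 loss. Formula (2) applies to both, without any model for the labels. For the L1 problem studied in [1, 2], the limit is $\det H_+/|\det(H_+-H_-)|$, and only vertices ($k=d$) contribute to it.

#### 3.2.2 Correctly specified networks

For a hidden neuron $j$, let $\beta_j$ be the derivative of $f$ with respect to the output of that neuron. Let $\rho_X$ be the density of the input. With all quantities taken at $\theta^*$, put
$$
K=\sum_j\int_{\{x:A_j=0\}}|\beta_j|\ \nabla_\theta A_j\nabla_\theta A_j^\top\ \frac{\rho_X}{|\nabla_xA_j|}\,d\mathcal H^{n_0-1}.
$$

**Corollary 6.** *Let $y=f_{\theta^*}(x)+\epsilon$, where $\epsilon$ is independent of $x$ and has a continuous density $\rho_\epsilon$. Assume (D), (R) and (N). For any depth and any set of trained parameters,*
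$$
\mathbb E|\mathcal M_N|\to\det(\mathrm{Id}+\tau F^{-1}K).
$$
*Here $\tau=\frac12\mathbb E|\epsilon|$ for the squared loss with $\mathbb E\epsilon=0$. For the L1 loss with median zero and $\rho_\epsilon(0)>0$, it is $\tau=1/(4\rho_\epsilon(0))$.*

*Proof.* In both cases $\nabla R(\theta^*)=0$, and (N) makes $F$ invertible. For the squared loss, $H_0=F$ and $\mu=-\epsilon\beta_j$, so $H_+=H_-=\frac12\mathbb E|\epsilon|\,K$.

For the L1 loss, $H_0=-\mathbb E[\mathrm{sign}(\epsilon)\nabla_\theta^2f]=0$. The hidden neurons have $\mu=-\mathrm{sign}(\epsilon)\beta_j$ and contribute $K/2$ to each of $H_\pm$. The residual has $\mu=2$ and adds $2\rho_\epsilon(0)F$ to $H_+$. ∎

For the squared loss we also get $\mathbb E|\mathcal M_{N,0}|\to1$. On average one minimum lies inside a smooth piece, and all the others lie on kinks.

**Example 7.** Let $f_\theta(x)=\sum_{j\le n_1}\pm\mathrm{ReLU}(\langle\theta_j,x\rangle)$ with fixed signs and pairwise non-parallel unit vectors $\theta_j^*$. Let $x\sim\mathcal N(0,\mathrm{Id})$ and $\epsilon\sim\mathcal N(0,\sigma^2)$.

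Conditions (D) and (R) are immediate. For $\xi\neq0$, the $x$-gradient of $\langle\xi,\nabla_\theta f\rangle$ jumps by $\pm\xi_j$ across the $j$-th hyperplane. So this function is linear and non-zero on some open cone, which gives (N) for both losses.

Here $K=\Pi/\sqrt{2\pi}$, where $\Pi$ is the projection with diagonal blocks $\mathrm{Id}-\theta_j^*\theta_j^{*\top}$. It has rank $n_1(n_0-1)$. The diagonal blocks of $F$ are $\frac12\mathrm{Id}$, so the compression $F_\Pi$ of $F$ to the range of $\Pi$ has average eigenvalue $\frac12$. Since $(F^{-1})_\Pi\succeq(F_\Pi)^{-1}$ and $\lambda\mapsto\log(1+c/\lambda)$ is convex,
$$
\lim_{N\to\infty}\mathbb E|\mathcal M_N|\ \ge\ \begin{cases}(1+\sigma/\pi)^{n_1(n_0-1)}&\text{for the squared loss,}\\ (1+\sigma/2)^{n_1(n_0-1)}&\text{for the L1 loss.}\end{cases}
$$
Equality holds for $n_1=1$.

#### 3.2.3 Local minima at a saddle

**Example 8.** Fit $f_\theta(x)=\mathrm{ReLU}(\langle\theta,x\rangle)$ by least squares, where $x\sim\mathcal N(0,\mathrm{Id}_d)$, $d\ge2$, and $y=\exp(-\langle e_1,x\rangle^2/2)+\epsilon$ with $\epsilon\sim\mathcal N(0,\sigma^2)$.

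The point $\theta^*=e_1/\sqrt{2\pi}$ is critical for the risk, and $H_0=F=\frac12\mathrm{Id}$. The kink measure is the law of $(\Pi x,1+\epsilon)$ with $\Pi=\mathrm{Id}-e_1e_1^\top$. We have $\mu=-y$ and $v=x$. Hence $H=\frac12\mathrm{Id}-\Pi$, which has $d-1$ negative eigenvalues. Nevertheless,
$$
\mathbb E|\mathcal M_N|\to\big(1+2\,\mathbb E(\epsilon-1)^+\big)^{d-1}>1 .
$$

## 4 Local Minima of Random Weight Networks

We now minimize (1) over its input, so $d=n_0$. Let $\chi_a$ denote chi variables with $a$ degrees of freedom, independent of each other. Define
$$
\Psi(n,k,r)=\binom nk\,2^{k-n}\sum_{p=\min(r+1,d)}^{n-k}\binom{n-k}{p}\ \mathbb E\Big[\Big(\frac1{2\pi}\arctan\frac{\chi_{r+1}}{\chi_{p-r}}\Big)^k\Big],
$$
where the expectation is read as $1$ for $k=0$.

**Theorem 9.** *Let all parameters be independent. Suppose that the weights are centred Gaussian, with a positive variance depending only on the layer, and that the biases have symmetric laws without atoms. Then the set $\mathcal M$ of strict local minima of $f$ on $\mathbb R^d$ satisfies*
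$$
\mathbb E|\mathcal M|=\sum_{k_1+\dots+k_L=d}\ \prod_{l=1}^L\Psi(n_l,k_l,r_l),\qquad r_l=k_{l+1}+\dots+k_L .
$$

Each term counts the minima with $k_l$ critical neurons in layer $l$. The result depends neither on the variances nor on the laws of the biases.

**Corollary 10.** *For fixed $d$ and $L$, as all widths tend to infinity,*
$$
\mathbb E|\mathcal M|\sim\frac1{\Gamma(d/2+1)}\Big(\frac{\sqrt{n_1}+\dots+\sqrt{n_L}}{2\pi}\Big)^d .
$$
*For all $d$, $L$ and widths $n_l\ge2d$,*
$$
\mathbb E|\mathcal M|\ge\frac1{\Gamma(d/2+1)}\Big(\sum_l\frac{n_l-d}{2\pi\sqrt{2n_l}}\Big)^d\prod_l\mathbb P\big[\mathrm{Bin}(n_l-d,\tfrac12)\ge d\big].
$$

The bounds of Hanin and Rolnick [4] on activation regions are governed by the total number of neurons. For local minima the depth matters: spreading a large number of neurons over $L$ equal layers multiplies the mean by $L^{d/2}$. By Stirling's formula, three hidden layers of width $4d$ already make the mean exponential in $d$.

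## 5 Discussion

### 5.1 Relation to smooth landscapes

The closest earlier result is that of Mei, Bai and Montanari [3]. For smooth losses they match the critical points of the training loss one-to-one with those of the risk, preserving the index. Theorem 5 determines what becomes of this correspondence for the local minima of ReLU networks.

Kac–Rice formulas give the exponential growth rate of the number of critical points for spherical spin glasses [5] and for smooth generalized linear models [6]. Choromanska et al. [7] transferred the spin glass count to ReLU networks under independence assumptions that actual networks do not satisfy. Our counts concern the actual networks.

### 5.2 Relation to earlier work on kinks

Auer, Herbster and Warmuth [8] constructed data on which a single sigmoidal neuron has exponentially many local minima. Example 7 needs no constructed data. Spurious minima of ReLU networks are known to exist for the risk [9] and for the training loss [10]. Jin et al. [11] point out that non-smooth empirical risks can have shallow minima absent from the risk, and they design algorithms that avoid them. The affine geometry of random networks is studied in [4, 12]. To our knowledge, neither (2) nor Theorem 9 has appeared before.

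Several ingredients are borrowed.

- Subjective quantities and the test for minimality along separating axes come from [1]. The multiplier form of that test is due to Griewank and Walther [13].
- Koenker and Bassett [14] combined a sum over vertices, a local limit theorem and the Cauchy–Binet formula to prove asymptotic normality of regression quantiles. That is a convex case, where (2) equals one.
- The sign changes in the proof of Theorem 9 adapt an idea from [15, 16].

### 5.3 Limitations

Theorem 5 keeps the number of parameters fixed as $N\to\infty$. In both theorems the explicit formulas are expectations, and in high dimension the typical count may be smaller than the mean. We do not determine the probability that a particular algorithm stops at a saddle, nor the number of steps it takes.

## 6 Summary

Near a critical point of the risk, the training loss of a ReLU network retains a cluster of local minima as the sample grows. The cluster has diameter of order $1/N$. Its mean size is explicit, and for $H_0\succeq0$ it is the ratio of two Hessian determinants, one without and one with the concave kinks. At a minimum of the risk these local minima are statistically equivalent. At a saddle they are traps that the risk does not show. For Gaussian networks minimized over their input, the mean number of strict local minima is an explicit finite sum at every width and depth.

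## A Proofs and auxiliary results

When finite measures converge weakly, we use Skorokhod's representation to argue along convergent sequences of points.

### A.1 Kinks

*Proof of Lemma 1.* For $\theta$ near $\theta^*$, no subjective argument vanishes identically, so almost every $z$ has a unique pattern. Split the event according to this pattern $s$ and the neuron $j$ that attains $\alpha$. Write $\tilde A_{s,j}=\langle a(\theta),z\rangle+b(\theta)$.

If $a(\theta)\ne0$, take a coordinate of $a(\theta)$ of modulus at least $c|a(\theta)|$. Replace the corresponding coordinate of $z$ by $t=\tilde A_{s,j}/\varepsilon$, and call the remaining coordinates $z'$. The Jacobian is at most $C\varepsilon/|a(\theta)|$. On $\{|t|\le w(z)\}$, assumption (D) gives
$$
w(z)^k\rho(z)\le Ce^{-cw(z)}e^{-c(|z'|+|t|)}. \tag{5}
$$

Suppose first that $a(\theta^*)\ne0$. Then (5) proves part 1 for this term and allows dominated convergence in $(z',t)$. The point $z$ tends to the hyperplane $\{\tilde A_{s,j}(\theta^*,\cdot)=0\}$. By (R), all other subjective arguments are non-zero almost everywhere on it. So the indicator of the pair $(s,j)$ converges almost everywhere to that of
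$$
(2s_j-1)t>0,\qquad (2s_i-1)\tilde A_{s,i}(\theta^*,z)>0\quad\text{for all }i\ne j.
$$
The two values of $s_j$ give the same piece of $\Gamma$ and the two signs of $t$. Summing these terms yields $\kappa(dz)\,dt$.

Suppose now that $a(\theta^*)=0$. Then $|b|\ge c$ on $U_0$ by (R), so the event forces $w(z)\ge c/(|a(\theta)|+\varepsilon)$. If $|a(\theta)|\le\varepsilon$, its weighted probability is at most $Ce^{-c/\varepsilon}$. Otherwise (5) bounds it by $C\varepsilon|a(\theta)|^{-1}e^{-c/|a(\theta)|}$. Both bounds are $O(\varepsilon)$, and both are $o(\varepsilon)$ in the limit of part 2. ∎

*Proof of Proposition 2.* All $\theta$-derivatives of all $\tilde\ell_s$ are bounded by $Cw^2$ on $U_0$. Moreover, $\ell(\cdot,Z)$ is almost surely differentiable at any given point. Dominated convergence gives the first claim.

Let $\theta'=\theta+\varepsilon u$ with $|u|=1$, and pass to a sequence along which $u$ converges. Consider
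$$
\varepsilon^{-1}\mathbb E[\nabla\ell(\theta',Z)-\nabla\ell(\theta,Z)].
$$
The points that are not $\varepsilon$-near contribute $H_0u$ in the limit, by dominated convergence. By (3) and Lemma 1, whose first part gives uniform integrability, the others contribute
$$
\iint\mu v\,\big(\mathbf 1[t+\langle v,u\rangle>0]-\mathbf 1[t>0]\big)\,dt\,d\kappa=(H_+-H_-)u. \qquad∎
$$

### A.2 Local behaviour

*Proof of Lemma 3.* For a point $u$ let $J=\{i:a_i(u)=0\}$. Call $u$ *stationary* if
$$
g=-H_0u-\sum_{i:\,a_i(u)>0}\mu_iv_i-\sum_{i\in J}\lambda_iv_i \tag{6}
$$
with each $\lambda_i$ in the closed interval between $0$ and $\mu_i$. Local minima are stationary by the sum rule for Clarke subgradients. The same rule shows that limits of local minima of the perturbed functions are stationary, as the perturbation tends to zero.

Fix $J$ and the signs of the other $a_i$. The right side of (6) is an affine function of $(u,\lambda)$ on the $d$-dimensional space $\{a_J=0\}\times\mathbb R^J$. Splitting $\mathbb R^d$ into $v_J^\perp$ and the span of $v_J$ shows that its Jacobian has modulus
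$$
\mathrm{vol}(v_J)\,\big|\det(H_0|_{v_J^\perp})\big|. \tag{7}
$$
Singular affine maps have null images, and affine maps send null sets to null sets. Hence for almost every $g$ there are finitely many stationary points. At each of them $H_0|_{v_J^\perp}$ is non-singular, $\lambda_i\notin\{0,\mu_i\}$ for $i\in J$, and $u\notin\partial B$.

Near such a point, take the possibly perturbed functions $a_i$, $i\in J$, as coordinates, together with the projection onto $v_J^\perp$. The slope in the coordinate $a_i$ is close to $-\lambda_i$ where $a_i<0$, and close to $\mu_i-\lambda_i$ where $a_i>0$.

If some $\mu_i<0$, the function strictly decreases as $|a_i|$ grows, so there is no local minimum nearby. If all $\mu_i>0$, it strictly increases with each $|a_i|$. Its local minima are then those of its smooth restriction to $\{a_J=0\}$. By the implicit function theorem, this restriction has exactly one critical point nearby. That point is a strict minimum if $H_0|_{v_J^\perp}\succ0$, and is not a minimum otherwise. This proves part 1.

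For part 2, change variables from $g$ to $(u,\lambda)$ using (7), and sum over $J$ and the signs. The vector $\lambda$ ranges over a box of volume $\prod_{i\in J}\mu_i^+$. ∎

### A.3 A local limit theorem

We need Stone's theorem [17] for summands whose law varies. The usual Fourier proof applies.

**Lemma 11.** *Let random vectors $\zeta_N$ in $\mathbb R^d$ have bounded third moments and converge in law to a non-lattice vector with covariance $\Sigma$. Let $S_N$ be a sum of $N(1+o(1))$ independent copies of $\zeta_N$.*

1. *For large $N$ and all $r\ge0$, $\sup_a\mathbb P[|S_N-a|\le r]\le C(1+r)^dN^{-d/2}$.*
2. *If $\mathbb ES_N/\sqrt N\to a$, then $N^{d/2}$ times the law of $S_N$ converges vaguely to $\varphi_\Sigma(a)$ times Lebesgue measure. Here $\varphi_\Sigma$ is the density of $\mathcal N(0,\Sigma)$.*

*Proof.* The non-lattice property makes $\Sigma$ invertible. On any fixed compact set, for large $N$,
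$$
|\mathbb Ee^{\mathrm i\langle\xi,\zeta_N\rangle}|\le e^{-c|\xi|^2}. \tag{8}
$$
Near the origin this follows from Taylor's formula, and elsewhere from locally uniform convergence of the characteristic functions.

Let $\psi(x)=\int q(\xi)e^{\mathrm i\langle\xi,x\rangle}d\xi$ be integrable, with $q$ continuous and compactly supported. Then
$$
N^{d/2}\,\mathbb E\psi(S_N)=\int q(\xi/\sqrt N)\,\mathbb Ee^{\mathrm i\langle\xi,S_N\rangle/\sqrt N}\,d\xi .
$$
By (8) this is bounded, uniformly over translates of $\psi$. There is a strictly positive function $\psi_0$ of this kind, and applying the bound to it gives part 1.

In part 2, the central limit theorem and dominated convergence give the limit $\varphi_\Sigma(a)\int\psi$. Apply this to $\psi_0e^{\mathrm i\langle\eta,\cdot\rangle}$ for all $\eta$. By Lévy's continuity theorem, the measures weighted by $\psi_0$ converge weakly, which implies the claim. ∎

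### A.4 Proof of Theorem 5

Write $G(\theta)=\sum_i\nabla\ell(\theta,z_i)$. The law of $\nabla\ell(\theta,Z)$ is continuous at $\theta^*$ and has bounded moments. So (8), on the compact set needed for $\psi_0$, holds uniformly for $\theta$ near $\theta^*$.

Choose $U$ so small that the concentric ball of twice its radius lies in $U_0$ and has two properties. First, Lemma 11(1) holds on it uniformly for $G(\theta)$ and for each half of this sum. Second, $|\nabla R(\theta')-\nabla R(\theta)|\ge c|\theta'-\theta|$ on it, which is possible by Proposition 2. Below, $N$ is large and $\theta,\theta'$ are within $1/N$ of $U$.

**Step 1: a deterministic bound.** Call a sample *near* if it is $1/N$-near at $\theta$, and *far* otherwise. Let $\nu$ be the number of near samples, and put
$$
V(\theta)=\sum_iw(z_i)^2\big(\mathbf 1[z_i\text{ near}]+1/N\big)\ \ge\ \nu .
$$
Let $\bar X(\theta)$ be the number of strict local minima in $B_{1/N}(\theta)$, plus one if this ball contains a non-strict local minimum. We claim that
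$$
\bar X(\theta)\le C(1+\nu)^C\ \mathbf 1\big[|G(\theta)|\le CV(\theta)\big]. \tag{9}
$$

The far samples sum to a polynomial on the ball. At a local minimum, the gradient of this polynomial is bounded by the Lipschitz constant of the near part, which is at most $CV$. That gradient varies by at most $CV$ over the ball. This gives the indicator in (9).

For the count we use cylindrical decomposition [18, Chapters 5 and 11]. When the degree and the number of variables are fixed, a set defined by a first-order formula in $M\ge2$ polynomials is a union of at most $M^C$ connected cells.

The $O(\nu)$ polynomials $\tilde A_{s,j}(\cdot,z_i)$ of the near samples therefore realize at most $C(1+\nu)^C$ sign patterns. On each, $\mathcal L_N$ is one polynomial of bounded degree. So the strict local minima in the ball are defined by a first-order formula in $2d+1$ variables and $C(1+\nu)^C$ polynomials. Strict local minima form a countable set, so each of its cells is a point. This proves (9).

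**Step 2: decoupling.** Let $Y=\sum_i\psi(z_i)$ be any vector-valued sum, and split it as $Y'+Y''$ over the two halves of the sample. If $|Y|>t$, then one half exceeds $t/2$ in norm. Condition on that half and apply Lemma 11(1) to the other. This gives
$$
\mathbb P\big[|Y|>t,\ |G(\theta)|\le r\big]\le C(1+r)^dN^{-d/2}\big(\mathbb P[|Y'|>t/2]+\mathbb P[|Y''|>t/2]\big). \tag{10}
$$
If all moments of $Y'$ and $Y''$ are bounded, summing over dyadic ranges of $1+|Y|$ yields, for every $b$,
$$
\mathbb E\big[(1+|Y|)^b;\ |G(\theta)|\le C(1+|Y|)\big]\le C_bN^{-d/2}. \tag{11}
$$

**Step 3: a two-point bound.** Put $h=\sqrt N(\theta-\theta^*)$, $r=N|\theta'-\theta|$ and $\Delta=G(\theta')-G(\theta)$. We apply Step 2 to
$$
Y=\Big(V(\theta),\ V(\theta'),\ \frac{G(\theta)-\mathbb EG(\theta)}{\sqrt N},\ \frac{\Delta-\mathbb E\Delta}{\sqrt{1+r}}\Big).
$$
Rosenthal's inequality [19] states that independent centred $\zeta_i$ satisfy, for $k\ge2$,
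$$
\mathbb E\Big|\sum\zeta_i\Big|^k\le C_k\Big[\Big(\sum\mathbb E|\zeta_i|^2\Big)^{k/2}+\sum\mathbb E|\zeta_i|^k\Big].
$$
By Lemma 1, each moment of a summand is $O(1/N)$ for $V$, $O(1)$ for $G$ and $O(r/N)$ for $\Delta$. Hence both halves of $Y$ have uniformly bounded moments.

Suppose that $\bar X(\theta)\bar X(\theta')>0$. By (9), $|G(\theta)|$ and $|\Delta|$ are at most $C|Y|$. On the other hand, $|\mathbb EG(\theta)|\ge c\sqrt N|h|$ and $|\mathbb E\Delta|\ge cr$. So $|h|$ and $\sqrt{1+r}$ are both at most $C(1+|Y|)$. Now (9) and (11) give, for every $b$,
$$
\mathbb E\big[\bar X(\theta)\bar X(\theta')\big]\le C_b\,N^{-d/2}(1+|h|)^{-b}(1+r)^{-b}. \tag{12}
$$

Let $\omega$ be the volume of the unit ball $B$. A given point lies in $B_{1/N}(\theta)$ for a set of $\theta$ of volume $\omega N^{-d}$. The expectation in part 2 of the theorem is therefore at most
$$
CN^{2d}\iint(1+|h|+r)^b\ \mathbb E[\bar X(\theta)\bar X(\theta')]\,d\theta\,d\theta'.
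$$
This is bounded, by (12) with a larger exponent. Part 2 follows.

**Step 4: the limit in one ball.** Fix $h$ and let $\theta=\theta^*+h/\sqrt N$. Let $X_{N,k}(\theta)=|\mathcal M_{N,k}\cap B_{1/N}(\theta)|$, and let $\Sigma$ be the covariance of $\nabla\ell(\theta^*,Z)$. We show that
$$
N^{d/2}\,\mathbb EX_{N,k}(\theta)\to\omega\,\gamma_k\,\varphi_\Sigma(Hh). \tag{13}
$$

Give each near sample the *mark* $(z_i,t_i)$ with $t_i=N\alpha(\theta,z_i)$. By Lemma 1, the marks converge in law to a Poisson process with the finite intensity $\kappa(dz)\,dt$ on $\{|t|\le w(z)\}$.

Let $S$ be the sum of the gradients of the far samples at $\theta$. Given $\nu$, it is independent of the marks and has $N-\nu$ independent, identically distributed summands. Each has mean $\nabla R(\theta)+O(1/N)$ by Lemma 1. For fixed $\nu$, Proposition 2 thus gives $\mathbb E[S\mid\nu]/\sqrt N\to Hh$. By Lemma 11,
$$
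N^{d/2}\,\mathrm{Law}(\text{marks},S)\to\mathrm{Poisson}\otimes\varphi_\Sigma(Hh)\,dS\qquad\text{vaguely}. \tag{14}
$$

We may restrict to compact sets of $(\text{marks},S)$. Indeed, by (9) and (11), the event $V>T$ contributes $O(1/T)$ to the left side of (13). If $V\le T$ and $\bar X>0$, then $\nu$, the marks and $S$ are bounded in terms of $T$. On such a compact set, $\bar X$ and $|G(\theta)|$ are bounded.

Consider the rescaled loss $u\mapsto N\mathcal L_N(\theta+u/N)$ on $B$, ignoring additive constants. The far samples contribute
$$
\langle S,u\rangle+\tfrac12u^\top H_0u+e_N(u),
$$
where $e_N$ is a polynomial of bounded degree. Its coefficient vector is a sum over the samples, if $\frac1{2N}u^\top H_0u$ is subtracted from each. On either half of the sample this sum tends to zero in probability. For the quadratic terms this is Chebyshev's inequality, and the higher terms are $O(N^{-2}\sum_iw(z_i)^2)$. By (10), on our compact set the event that some coefficient of $e_N$ exceeds a fixed $\eta>0$ has probability $o(N^{-d/2})$.

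Now take a convergent sequence of marks whose limits $(z_i,t_i)$ have $z_i\in\Gamma$. By (3), each near sample contributes a polynomial plus a polynomial times the ReLU of a polynomial. These three polynomials converge to a linear function, to $\mu(z_i)$, and to $t_i+\langle v(z_i),u\rangle$.

The rescaled loss is thus a vanishing perturbation of (4), where $g$ equals $S$ plus a function of the marks. Under the limit measure in (14), $g$ is distributed as a multiple of Lebesgue measure given the marks. The $t_i$ have a joint density given the $z_i$, so the hypotheses of Lemma 3 hold almost surely. By part 1 of that lemma, the count converges almost everywhere to $X_k(g)$. Letting $T\to\infty$, the left side of (13) converges to
$$
\varphi_\Sigma(Hh)\ \mathbb E\int X_k(g)\,dg .
$$

It remains to average the formula in Lemma 3(2). The mean of a sum over the $k$-subsets of a Poisson process is $1/k!$ times the integral against the $k$-fold product of its intensity. For independent $v_J$, the coarea formula gives
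$$
\int\mathcal H^{d-k}\big(B\cap\{a_J=0\}\big)\,dt_J=\omega\,\mathrm{vol}(v_J).
$$
The restriction $|t_i|\le w(z_i)$ has no effect here, because $|v|\le w$. Hence $\mathbb E\int X_k(g)\,dg=\omega\gamma_k$, which proves (13).

The same argument applies to the total count, with $\sum_k\gamma_k$ in place of $\gamma_k$. It also applies to the indicator of a non-strict minimum, with limit zero.

**Step 5: conclusion.** We have
$$
\mathbb E|\mathcal M_{N,k}|=\frac{N^d}{\omega}\int\mathbb EX_{N,k}(\theta)\,d\theta=\frac1\omega\int N^{d/2}\,\mathbb EX_{N,k}\big(\theta^*+h/\sqrt N\big)\,dh .
$$
Since $\bar X\le\bar X^2$, the bound (12) with $\theta'=\theta$ dominates the integrand. By (13), the limit is
$$
\gamma_k\int\varphi_\Sigma(Hh)\,dh=\frac{\gamma_k}{|\det H|}.
$$
The total count is treated identically, and Lemma 4 completes part 1. The corresponding integral for non-strict minima bounds the probability that $U$ contains one, and it tends to zero.

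For convergence in distribution, let $\psi$ be a bounded function with $\psi(0)=0$. Put $X^\varrho(\theta)=|\mathcal M_N\cap B_{\varrho/N}(\theta)|$ for $\varrho\ge1$. With the convention $0/0=0$, the quantity
$$
\frac{N^d}\omega\int X^1(\theta)\,\frac{\psi(X^\varrho(\theta))}{X^\varrho(\theta)}\,d\theta
$$
equals $\psi(|\mathcal M_N|)$ whenever $N\,\mathrm{diam}\,\mathcal M_N\le\varrho-1$. Both are always bounded by $\|\psi\|_\infty|\mathcal M_N|$. By part 2 and the Cauchy–Schwarz inequality, their expected difference tends to zero as $\varrho\to\infty$, uniformly in large $N$.

For fixed $\varrho$, the expectation of the displayed quantity converges, by Step 4 on the ball of radius $\varrho$ and the same domination. So $\mathbb E\psi(|\mathcal M_N|)$ converges. The second moments are bounded by part 2. Hence a limit law exists and has the limiting mean. ∎

### A.5 Random weights

*Proof of Theorem 9.* By positive homogeneity we may take all weight variances equal to one.

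**Step 1: regularity.** Almost surely, for every pattern, subjective arguments with a common zero have linearly independent gradients. The argument is that of [1]. Given the weights, fix a linear relation among the gradients. A common zero forces the same relation among the constant terms. The bias of a deepest neuron in the relation enters with a non-zero coefficient, so this has probability zero.

**Step 2: the criterion.** Partition the hidden neurons into a critical set $\mathcal C$, an active set $\mathcal P$ and an inactive set $\mathcal O$. Consider the linear network in which neurons of $\mathcal P$ pass on their argument, neurons of $\mathcal O$ output zero, and neurons of $\mathcal C$ output free variables $\eta$. In this network,
$$
A_{\mathcal C}=Mx+T\eta+\text{const},\qquad f=\langle g,x\rangle+\langle\beta,\eta\rangle+\text{const},
$$
where $T$ is strictly triangular.

Suppose that the partition describes the signs of the arguments at a point $x^*$. If $|\mathcal C|<d$, then $f$ is locally affine along $\ker M$, so $x^*$ is not a strict minimum. Otherwise $|\mathcal C|=d$ and $M$ is invertible, by Step 1.

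The true arguments $a=A_{\mathcal C}$ are then local coordinates, since $a-T\,\mathrm{ReLU}(a)=M(x-x^*)$ and $T$ is strictly triangular. Define $\lambda$ by $g+M^\top\lambda=0$, and put $\mu=\beta+T^\top\lambda$. Then
$$
f(x)-f(x^*)=\sum_{j\in\mathcal C}\big(\mu_j\,\mathrm{ReLU}(a_j)-\lambda_ja_j\big).
$$
So $x^*$ is a strict local minimum exactly on the event
$$
\mathcal E=\{M\text{ is invertible and }0<\lambda_j<\mu_j\text{ for all }j\in\mathcal C\}.
$$

**Step 3: the signs.** Fix a partition with $|\mathcal C|=d$. On $\mathcal E$, let $x^*$ solve $A_{\mathcal C}=0$ in the linear network with $\eta=0$. By Step 1, all other arguments of this network are almost surely non-zero at $x^*$. The partition gives a minimum of $f$ exactly when their signs agree with $\mathcal P$ and $\mathcal O$.

For $j\notin\mathcal C$, negate the bias and all incoming and outgoing weights of $j$. This preserves the law of the parameters, the event $\mathcal E$ and the point $x^*$. In the linear network it reverses the argument of $j$ and changes no other. Thus all sign vectors are equally likely on $\mathcal E$, and
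$$
\mathbb E|\mathcal M|=2^{\,d-\sum_ln_l}\sum_{(\mathcal C,\mathcal P,\mathcal O)}\mathbb P[\mathcal E]. \tag{15}
$$

**Step 4: the multipliers.** Let $\mathcal C_l$ and $\mathcal P_l$ be the parts of $\mathcal C$ and $\mathcal P$ in layer $l$, with sizes $k_l$ and $p_l$. Let $l_0$ be the first layer with $k_l>0$. Let $G_l$ consist of the rows $\mathcal P_l$ of $W_{l+1}^\top$, and put $G_0=W_1^\top$.

For $(\lambda_0,\lambda)\in\mathbb R^{1+d}$, define backwards $\delta_{L+1}=\lambda_0$ and
$$
\delta_l=G_l\delta_{l+1}\ \text{ on }\mathcal P_l,\qquad \delta_l=\lambda\ \text{ on }\mathcal C_l,\qquad \delta_l=0\ \text{ elsewhere}.
$$
By the chain rule, $\lambda_0g+M^\top\lambda=G_0\delta_1$. For $\lambda_0=1$ we also have $\mu_j=(W_{l+1}^\top\delta_{l+1})_j$ for $j\in\mathcal C_l$.

Two cases make $\mathcal E$ impossible.

- If $p_l<d$ for some $l<l_0$, then $M$ is singular.
- If $p_l\le r_l$ for some $l\ge l_0$, then some non-zero choice of $\lambda_0$ and the $r_l$ deeper multipliers gives $G_l\delta_{l+1}=0$. Extended by zeros, it solves $G_0\delta_1=0$. So either $M$ is singular or the multipliers in layer $l_0$ vanish.

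We may therefore assume $p_l\ge\min(r_l+1,d)$ for all $l$.

Let $E_l$ be the space of possible vectors $\delta_l$. For $l\ge l_0$, the map $G_l$ is almost surely injective on $E_{l+1}$, which has dimension $r_l+1$. Moreover, $E_l$ is the orthogonal sum $G_lE_{l+1}\oplus\mathbb R^{\mathcal C_l}$.

The map $G_0\cdots G_{l_0-1}$ almost surely has rank $d$ on the $(d+1)$-dimensional space $E_{l_0}$. By rotation invariance of $G_{l_0-1}$, its kernel is a uniformly distributed line, given $G_{l_0},\dots,G_L$. Choose a unit vector $\delta_{l_0}$ on this line with a random sign. Almost surely $\lambda_0\ne0$, so $M$ is invertible.

Suppose inductively that, given $G_l,\dots,G_L$, the direction of $\delta_l$ is uniform in $E_l$. Represent this direction by $(\xi,\xi')$, where $\xi$ and $\xi'$ are independent standard Gaussian vectors in $G_lE_{l+1}$ and $\mathbb R^{\mathcal C_l}$.

Now condition only on $G_{l+1},\dots,G_L$. In an orthonormal basis of $E_{l+1}$, the restriction $G$ of $G_l$ is a standard Gaussian $p_l\times(r_l+1)$ matrix. Given $G$, the vector $\zeta$ with $G\zeta=\xi$ is $\mathcal N(0,(G^\top G)^{-1})$. Hence $\zeta$ is rotation invariant, so its direction is uniform and independent of $(|\zeta|,\xi')$.

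For a fixed unit vector $e$, the quantity $1/(e^\top(G^\top G)^{-1}e)$ is distributed as the squared distance of one column of $G$ from the span of the others. This is $\chi^2_{p_l-r_l}$. Therefore $|\zeta|$ has the law of $\chi_{r_l+1}/\chi_{p_l-r_l}$.

This continues the induction. It also shows that the vectors
$$
\frac{\lambda_{\mathcal C_l}}{|\delta_{l+1}|}\ \overset{\text{law}}{=}\ \xi'\,\frac{\chi_{p_l-r_l}}{\chi_{r_l+1}},\qquad l\ge l_0,
$$
are independent of each other and of the sign of $\lambda_0$. Indeed, all later ratios and this sign are determined by the direction of $\zeta$ and by $G_{l+1},\dots,G_L$. The ratios are symmetric, so normalizing to $\lambda_0=1$ preserves their joint law.

The outgoing weights of the critical neurons have not been used so far. The variables $\mu_j/|\delta_{l+1}|$, for $j\in\mathcal C_l$ and all $l$, are thus independent standard Gaussians, independent of everything above.

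For independent standard Gaussians $\eta,\eta'$ and $\tau>0$, the sector $\{0<\tau\eta<\eta'\}$ has probability $\arctan(1/\tau)/(2\pi)$. Consequently,
$$
\mathbb P[\mathcal E]=\prod_l\mathbb E\Big[\Big(\frac1{2\pi}\arctan\frac{\chi_{r_l+1}}{\chi_{p_l-r_l}}\Big)^{k_l}\Big].
$$
Insert this into (15) and count the partitions with given $k_l$ and $p_l$. ∎

*Proof of Corollary 10.* Let $\phi=\arctan(\chi_{r+1}/\chi_{p-r})$. The direction and the norm of a Gaussian vector in $\mathbb R^{p+1}$ are independent, so
$$
\mathbb E\sin^k\phi=\mathbb E\chi_{r+1}^k\big/\mathbb E\chi_{p+1}^k .
$$
Since $\mathbb E\chi_{r+1}^k=\mathbb E\chi_1^{r+k}/\mathbb E\chi_1^r$, the following product telescopes:
$$
\prod_l\mathbb E\chi_{r_l+1}^{k_l}=\mathbb E\chi_1^d=\frac{d!}{2^{d/2}\,\Gamma(d/2+1)}. \tag{16}
$$

Let $n\to\infty$ with $p\sim\mathrm{Bin}(n-k,\frac12)$. Then $\sqrt n\,\phi$ converges in law to $\sqrt2\,\chi_{r+1}$. Its moments converge as well, because $\phi\le\frac\pi2\sin\phi$ and the event $p<n/4$ is exponentially unlikely. Hence
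$$
\Psi(n,k,r)\sim\frac1{k!}\Big(\frac{\sqrt{2n}}{2\pi}\Big)^k\,\mathbb E\chi_{r+1}^k .
$$

For the lower bound, use $\phi\ge\sin\phi$, $\binom nk\ge(n-d)^k/k!$ and
$$
\mathbb E\chi_{p+1}^k=\prod_{i=1}^k\mathbb E\chi_{p+i}\le n^{k/2}.
$$
These give
$$
\Psi(n,k,r)\ge\frac1{k!}\Big(\frac{n-d}{2\pi\sqrt n}\Big)^k\,\mathbb E\chi_{r+1}^k\ \mathbb P\big[\mathrm{Bin}(n-d,\tfrac12)\ge d\big].
$$
Both claims now follow from (16) and the multinomial theorem. ∎
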